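\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{Random density matrices: Analytical results for the probability density and large deviations of squared Bures distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bures distance and the fidelity are standard measures of how well two quantum states can be told apart. For Hilbert-Schmidt random states, the mean and variance of the squared Bures distance are known exactly, and its density has been approximated by a gamma density without an error estimate [arXiv:2211.05587]. We determine the density asymptotically for two independent states of large dimension $n$ whose ancilla dimensions $m_2\ge m_1\ge n$ differ by a fixed amount. It is a beta density times an elementary factor. For bounded $m_1/n$, the relative error tends to zero on every compact subset of the open range of the distance, including where the density is exponentially small in $n^2$. For fixed $m_2-m_1$, the beta law with the exact mean and variance has total variation error $O(n^{-3})$, whereas for bounded $m_1/n$ the gamma and Gaussian laws have error at least of order $n^{-1}$. When the dimensions grow proportionally with arbitrary ratios, we prove a large deviation principle with speed $n^2$. This also holds when one state is fixed, provided its eigenvalues are all of order $1/n$ and have a limiting distribution. Finally, we locate a transition in the low-fidelity tail. For two random states it is present if $\lim(m_2-m_1)/n>1$ and absent if this limit is below $1$.
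\end{abstract}

\maketitle

\section{Introduction}

Many tasks in quantum information processing, such as tomography and the quantification of correlations, depend on deciding how close two states are~\cite{NC,BZ}. The Bures distance is well suited to them, since no quantum channel can increase it. For density matrices $\rho_1$ and $\rho_2$ its square is
\begin{equation}
D=2-2f,\qquad f=\sqrt{\cF}=\tr\sqrt{\sqrt{\rho_1}\,\rho_2\sqrt{\rho_1}},
\end{equation}
where $\cF$ is the fidelity. Statements about $D\in[0,2]$ and about the root fidelity $f\in[0,1]$ are interchangeable, and we mostly use $f$.

Random states supply the benchmark against which an observed fidelity is judged, and the usual choice is the Hilbert-Schmidt ensemble~\cite{ZS2001}. To judge how significant an observed value is, one needs the probability that it occurs by chance. This is a question about the tails of the distribution of $f$, which a few moments do not settle.

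\.Zyczkowski and Sommers~\cite{ZS2005} computed average fidelities and studied the distribution of $\cF$, obtaining it explicitly in special cases such as that of a pure state. Large-dimension limits of the mean appear in Ref.~\cite{PPZ}. Laha, Aggarwal and Kumar~\cite{LAK} found $\langle D\rangle$ for arbitrary ancilla dimensions, with one or both states random. Laha and Kumar~\cite{LK} then found $\langle\cF\rangle$ and $\Var(D)$; see also the review~\cite{For}. They used these two moments to fit a gamma law to the probability density function (PDF) of $D$, and remarked that such a fit should not be expected to describe the tails.

In the present work we pass from the moments to the distribution. For two random states whose ancilla dimensions differ by a fixed amount, we obtain the PDF with a relative error that vanishes for large dimension, in a range that includes large deviations (Theorem~\ref{T1}). In the same setting we show that the two moments of Ref.~\cite{LK} give a much better approximation when inserted in a beta law (Theorem~\ref{T2}). For proportionally growing dimensions we obtain the tails on the exponential scale (Theorems~\ref{T3} and~\ref{T4}). These last results also cover a fixed state whose rescaled spectrum converges and stays bounded above and below. The main tool is a set of estimates for a Wronskian of Macdonald functions, with constants that do not depend on its size.

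The paper is arranged as follows. Section~\ref{sec2} contains the result for the PDF, Sec.~\ref{sec3} compares the beta, gamma and Gaussian approximations, and Sec.~\ref{sec4} treats large deviations. We conclude in Sec.~\ref{sec5}. The proofs are given in the Appendixes.

\section{Probability density of the squared Bures distance between two random density matrices}
\label{sec2}

We first recall the ensemble. Let $G$ be an $n\times m$ matrix of independent standard complex Gaussians, with $m\ge n$. The Wishart matrix $W=GG^\dagger$ has PDF proportional to $(\det W)^{m-n}e^{-\tr W}$. The Hilbert-Schmidt state with ancilla dimension $m$ is $\rho=W/\tr W$. Its PDF on the set of states is proportional to $(\det\rho)^{m-n}$, and it is independent of $\tr W$, which is gamma distributed with shape $nm$~\cite{ZS2001}.

Let $\rho_i=W_i/\tr W_i$, $i=1,2$, be independent, with ancilla dimensions $m_2\ge m_1\ge n$. We write
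\begin{equation}
\nu=m_2-m_1,\quad M=n(m_1+m_2),\quad a=M-\frac{n^2}{2},\quad b=\frac{n^2-1}{2},\quad \alpha_\nu=\frac{4\nu^2-1}{8}.
\end{equation}

\subsection{Reduction to a Wronskian of Macdonald functions}

Let $y_j$ be the eigenvalues of $W_1W_2$ and put $s_j=2\sqrt{y_j}$. Then
\begin{equation}
\label{ZfR}
Z:=\sum_{j=1}^n s_j=fR,\qquad R=2\sqrt{\tr W_1\tr W_2},
\end{equation}
and $R$ is independent of $f$. Conditioning on $W_2$ shows that $Y=\sqrt{W_2}\,W_1\sqrt{W_2}$ has PDF proportional to $(\det Y)^{m_1-n}$ times
\begin{equation}
\label{HCIZ}
\int_{A>0}(\det A)^{\nu-n}e^{-\tr(A+YA^{-1})}dA=\frac{c_n}{\Delta(y)}\det\left[y_j^{(\nu+l-1)/2}K_{\nu+l-1}(2\sqrt{y_j})\right]_{j,l=1}^n .
\end{equation}
Here $\Delta(y)=\prod_{i<j}(y_j-y_i)$, $K_\nu$ is the Macdonald function, and $c_n$ depends only on $n$. Equation~\eqref{HCIZ} follows from the Harish-Chandra--Itzykson--Zuber and Andr\'eief formulas, and holds for every real $\nu$. Define
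\begin{equation}
\kappa_\nu(z)=\sqrt{\frac{2z}{\pi}}\,e^zK_\nu(z),\qquad
\tau_\nu(x;s)=\frac{\det[s_j^{l-1}\kappa_{\nu+l-1}(xs_j)]_{j,l=1}^n}{\Delta(s)},\qquad
\theta_\nu=x^{\alpha_\nu}\tau_\nu ,
\end{equation}
with $\tau_\nu=1$ for the empty set $s$. Note that $\tau_\nu(x;s)=\tau_\nu(1;xs)$. The joint PDF of the $s_j$, known from Ref.~\cite{AIK}, is then proportional to
\begin{equation}
\label{jpdf}
\Delta(s)\Delta(s^2)\prod_{j=1}^n s_j^{m_1+m_2-2n+1/2}e^{-s_j}\;\tau_\nu(1;s).
\end{equation}

Without its last factor, Eq.~\eqref{jpdf} is a Muttalib-Borodin ensemble, whose relation to matrix products is known~\cite{KS}. The last factor is the generalized Br\'ezin-Gross-Witten tau function~\cite{Alex}. We need to know that it varies slowly under a dilation of $s$, however many variables it has.

\begin{lemma}
\label{L1}
Let $\nu\ge0$ be an integer. There is a constant $C$, depending only on $\nu$, such that for every finite set $s$ of distinct positive numbers and every $x>0$,
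\begin{gather}
-\tfrac12\nu^2-\tfrac14\le x\,\partial_x\ln\tau_\nu(x;s)\le\tfrac12,\label{real}\\
|\tau_\nu(x\zeta;s)|\le C(1+|\zeta|)^C\,\tau_\nu(x;s)\qquad(\re\zeta\ge\tfrac12),\label{cplx}\\
\left|\ln\theta_\nu(x;s\cup\{k\})-\ln\theta_\nu(x+1/k;s)\right|\le \frac{C}{(kx)^{2}}\qquad(k\notin s,\ kx\ge C).\label{shift}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{appA}. Writing $s=Z\hat s$ in Eq.~\eqref{jpdf} and counting powers of $Z$, we find that the PDF of $Z$ is proportional to
\begin{equation}
\label{pdfZ}
z^{a-1}e^{-z}h(z),\qquad h(z)=\int\tau_\nu(z;\hat s)\,\pi(d\hat s),
\end{equation}
where $\pi$ is a positive measure on the simplex that does not depend on $z$. The function $h$ is finite almost everywhere, hence everywhere by Eq.~\eqref{real}, and it inherits the bounds~\eqref{real} and~\eqref{cplx}. In particular, whenever the smaller shape is positive,
\begin{equation}
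\label{sandwich}
\mathrm{Gamma}(a-\tfrac12\nu^2-\tfrac14)\preceq Z\preceq\mathrm{Gamma}(a+\tfrac12)
\end{equation}
in the likelihood-ratio order, and therefore in the stochastic order.

\subsection{Density, tail probabilities, mean and variance}

Let $\beta_{a,b}(f)=f^{a-1}(1-f)^{b-1}/B(a,b)$ be the beta density, and put
\begin{equation}
f_0=\frac{a}{a+b},\qquad \ell=\ell(f)=\ln\frac{bf}{a(1-f)},\qquad \eta=\sqrt{1-\frac{2n}{m_1+m_2}} .
\end{equation}
Thus $f_0\ge3/4$ and $\ell(f_0)=0$. Removing the factor $R$ from Eq.~\eqref{ZfR} gives our main result, proved in Appendix~\ref{appB}.

\begin{theorem}
\label{T1}
Fix $\nu=m_2-m_1\ge0$. There are $n_0$ and $C$, depending only on $\nu$, such that for all $m_1\ge n\ge n_0$ the root fidelity has the PDF
\begin{equation}
\label{main1}
p(f)=\beta_{a,b}(f)\,e^{\Psi(\ell)},\qquad |\Psi(0)|\le\frac Cn,\qquad |\Psi'|+|\Psi''|+|\Psi'''|\le C\ \text{ on }\mathbb R .
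\end{equation}
Moreover, as $n\to\infty$,
\begin{equation}
\label{main2}
p(f)=\beta_{a,b}(f)\;e^{\nu^2(f-f_0)}\left[\eta+(1-\eta)\frac{a(1-f)}{bf}\right]^{(4\nu^2-1)/8}[1+o(1)],
\end{equation}
uniformly for $m_1\ge n$ and for $\ell$ in any fixed bounded interval.
\end{theorem}

The PDF of $D$ is $\frac12p(1-D/2)$. If $m_1/n$ is bounded, Eq.~\eqref{main2} holds uniformly on every compact subset of $0<D<2$, although the typical fluctuations of $D$ are only of order $1/n$. For $m_1=m_2=n$ the correction to the beta density is asymptotically $[f/(3-3f)]^{1/8}$.

The following three consequences hold for fixed $\nu$, uniformly in $m_1\ge n$, and are also derived in Appendix~\ref{appB}. First, uniformly for $f_0\le f_1<1$,
\begin{equation}
\label{tail}
\Prob(f\ge f_1)=e^{\Psi(\ell(f_1))}\,[1+O(n^{-1})]\int_{f_1}^1\beta_{a,b}(f)\,df ,
\end{equation}
and likewise for the lower tail when $f_1\le f_0$. Next, the exact sums of Refs.~\cite{LAK,LK} reduce to
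\begin{align}
\langle D\rangle&=\frac{n^2-1+2\alpha_\nu(1-\eta)-2\nu^2f_0(1-f_0)+o(1)}{M-1/2},\label{mean}\\
\Var(D)&=\frac{\langle D\rangle(2-\langle D\rangle)}{M+1/2}\,[1+O(n^{-2})].\label{var}
\end{align}
Table~\ref{tab} compares these with the exact values.

\begin{table}[h]
\caption{Equations~\eqref{mean} and~\eqref{var} without their error terms, and the exact values from Table III of Ref.~\cite{LK}.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$(n,m_1,m_2)$ & $\langle D\rangle$, exact & Eq.~\eqref{mean} & $10^4\Var(D)$, exact & Eq.~\eqref{var}\\
\hline
$(21,21,21)$ & 0.4989 & 0.4989 & 8.48 & 8.49\\
$(21,21,25)$ & 0.4615 & 0.4614 & 7.34 & 7.35\\
$(21,23,25)$ & 0.4378 & 0.4378 & 6.78 & 6.78\\
$(23,23,23)$ & 0.4991 & 0.4991 & 7.07 & 7.08\\
$(23,23,25)$ & 0.4798 & 0.4799 & 6.60 & 6.60\\
$(23,25,27)$ & 0.4426 & 0.4426 & 5.76 & 5.76\\
\hline
\end{tabular}
\end{table}

\section{Accuracy of two-moment approximations of the PDF}
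\label{sec3}

Theorem~\ref{T1} suggests fitting a beta density to the exact mean and variance of Ref.~\cite{LK}. This gives $\beta^*=\beta_{a^*,b^*}$, where
\begin{equation}
a^*+b^*=\frac{\langle D\rangle(2-\langle D\rangle)}{\Var(D)}-1,\qquad b^*=\frac{\langle D\rangle}{2}(a^*+b^*).
\end{equation}
For comparison, let $g$ be the density of $f=1-D/2$ obtained by giving $D$ either the gamma law of Ref.~\cite{LK} or the Gaussian law, with the same two moments.

\begin{theorem}
\label{T2}
Fix $\nu$ and let $n$ be sufficiently large. Uniformly in $m_1\ge n$,
\begin{equation}
\label{TV1}
\int|p-\beta^*|\,df\le Cn^{-3}.
\end{equation}
If $m_1/n\le K$, there is $c=c(\nu,K)>0$ such that, for both choices of $g$ and all large $n$,
\begin{equation}
\label{TV2}
\int|p-g|\,df\ge c\,n^{-1}.
\end{equation}
\end{theorem}

For bounded $m_1/n$, the beta fit therefore gains at least two powers of $n$ from the same input. The proof is in Appendix~\ref{appC}.

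\section{Large deviations of the squared Bures distance}
\label{sec4}

We now let the dimensions grow proportionally. A large deviation principle (LDP) always has speed $n^2$ here. Thus an LDP with rate function $\cI$ means, informally, $\Prob(f\approx x)=e^{-n^2\cI(x)+o(n^2)}$; see Ref.~\cite{DZ} for the definition. In both settings below there is a factorization $Z=fR$ with $R$ independent of $f$. We first describe the rate functions $\cJ$ of $Z/n^2$ and $\cJ_R$ of $R/n^2$. The latter follows directly from the gamma laws of the traces.

\subsection{One fixed and one random density matrix}
\label{secA}

Let $\rho_1=W_1/\tr W_1$, with $m_1/n\to c_1\in[1,\infty)$, and let the second state $\sigma$ be fixed. Assume that the eigenvalues of $n\sigma$ stay in a compact subset of $(0,\infty)$ and that their empirical distribution converges to $\lambda$. Put $Z=n\tr(\sqrt\sigma\,W_1\sqrt\sigma)^{1/2}$ and $R=n\sqrt{\tr W_1}$.

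Under these assumptions, Guionnet and Zeitouni~\cite{GZ} proved that the empirical eigenvalue distribution of $\sqrt\sigma\,W_1\sqrt\sigma$ satisfies an LDP in the weak topology, with a good rate function $\mathcal S$. We set
\begin{equation}
\label{JA}
\cJ(z)=\inf\Big\{\mathcal S(\xi):\int\!\sqrt x\,d\xi=z\Big\},\qquad \cJ_R(r)=r^2-c_1-c_1\ln\frac{r^2}{c_1}.
\end{equation}

\subsection{Two random density matrices}
\label{secB}

Let $m_i/n\to c_i$, with $1\le c_1\le c_2<\infty$, and put $\delta=c_2-c_1$. We use $Z$ and $R$ from Eq.~\eqref{ZfR}. For $t<1$ define
\begin{align}
\mathcal E(t)=\sup_\xi\Big\{&\iint\ln|w^2-w'^2|\,d\xi\,d\xi+\int\big[2(c_1-1)\ln w+|\delta-1|\ln(1-w^2)\big]d\xi\nonumber\\
&+\frac12\iint\ln\Big(1-\frac{2tww'}{w+w'}\Big)d\bar\xi\,d\bar\xi-2c_2\int\ln(1-tw)\,d\bar\xi\Big\}.\label{Et}
\end{align}
Here $\xi$ runs over positive measures on $[0,1]$ of mass $\min(\delta,1)$, and $\bar\xi$ is the probability measure obtained from $\xi$ by placing the missing mass at $w=1$. Appendix~\ref{appD} shows that
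\begin{equation}
\label{Lam}
\Lambda(t):=\lim_{n\to\infty}n^{-2}\ln\langle e^{tZ}\rangle=\mathcal E(t)-\mathcal E(0),\qquad t<1 .
\end{equation}
We set
\begin{equation}
\label{JB}
\cJ(z)=\sup_{t<1}[tz-\Lambda(t)],\qquad \cJ_R(r)=\int_{2\sqrt{c_1c_2}}^r\Big(\sqrt{x^2+\delta^2}-c_1-c_2\Big)\frac{dx}{x}.
\end{equation}

\subsection{Rate function and transition in the low-fidelity tail}

In general, the rate functions of a product and of one factor do not determine that of the other factor. Here they do, because of convexity properties proved in Appendix~\ref{appE}.

\begin{theorem}
\label{T3}
In the settings of Secs.~\ref{secA} and~\ref{secB}, $f$ satisfies an LDP on $[0,1]$ with rate function
\begin{equation}
\label{rate}
\cI(f)=\sup_{r>0}\,[\cJ(fr)-\cJ_R(r)],\qquad 0<f<1,
\end{equation}
extended to the endpoints by its limits. On $(0,1)$ it is finite and convex in $\ln f$, and $\cI(f)+2c_1\ln f$ is nondecreasing.
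\end{theorem}

For two random states with $c_1=c_2=c$, that is, for any $\nu=o(n)$, Eq.~\eqref{Et} gives $\Lambda(t)=-(2c-\frac12)\ln(1-t)$. Hence
\begin{equation}
\cI(f)=\Big(2c-\frac12\Big)\ln\frac{f_*}{f}+\frac12\ln\frac{1-f_*}{1-f},\qquad f_*=1-\frac1{4c}.
\end{equation}

To describe the transition, let $\varrho$ be the probability measure on $[0,\infty)$ that maximizes
\begin{equation}
\label{varrho}
\iint\ln|s^2-s'^2|\,d\varrho\,d\varrho+\int[2(c_1-1)\ln s-s]\,d\varrho,
\end{equation}
and put $\vartheta(c_1)=(\int s\,d\varrho)^2/\int s^2d\varrho$. For $c_1=1$, $\varrho$ is a folded Ullman distribution~\cite{ST}. Up to scale it is the law of $U|\cos\phi|$, with $U\in[0,1]$ and $\phi\in[0,2\pi]$ independent and uniform. Therefore $\vartheta(1)=6/\pi^2$.

\begin{theorem}
\label{T4}
Define
\begin{equation}
\label{fc}
f_c^2=\begin{cases}\vartheta(c_1)\big/\int x^{-1}d\lambda & \text{in the setting of Sec.~\ref{secA}},\\[2pt]
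\vartheta(c_1)\,(1-1/\delta)&\text{in the setting of Sec.~\ref{secB} with }\delta>1.\end{cases}
\end{equation}
Then $\cI(f)+2c_1\ln f$ is constant on $(0,f_c]$ and strictly increasing on $[f_c,1)$, so $\cI$ is not analytic at $f_c$. For two random states with $\delta<1$, it is strictly increasing on all of $(0,1)$.
\end{theorem}

The proof shows that below $f_c$ the optimal rate is attained by states $\rho_1$ having one eigenvalue of order one. A similar detachment of the largest eigenvalue was found for R\'enyi entropies in Ref.~\cite{NMV}. Thresholds governed by Ullman distributions also occur for intersections of Schatten balls~\cite{KPT}.

\section{Summary and outlook}
\label{sec5}

For two Hilbert-Schmidt states with fixed $m_2-m_1$, we have obtained sharp large-$n$ asymptotics for the PDF of the squared Bures distance, including its large deviations, together with error bounds for two-moment approximations. For proportional dimensions we have proved an LDP and located a transition, both for two random states and for a fixed state satisfying the assumptions of Sec.~\ref{secA}.

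For a fixed state, and for growing $m_2-m_1$, our results on $f$ give only the exponential order of the probabilities. An analog of Eq.~\eqref{main2} in those cases would be of interest. The borderline case $\delta=1$ of Theorem~\ref{T4} and the order of the transition are also left open.

\appendix

\section{Proof of Eqs.~\eqref{real}--\eqref{shift}}
\label{appA}

\emph{Wronskian form.} Let $\nu$ be real for the moment. The function $\psi_\nu(x,k)=e^{-kx}\kappa_\nu(kx)$ satisfies
\begin{equation}
\label{sch}
\psi_\nu''=\Big(\frac{2\alpha_\nu}{x^2}+k^2\Big)\psi_\nu,\qquad \Big(-\partial+\frac{\nu+1/2}{x}\Big)\psi_\nu=k\,\psi_{\nu+1},
\end{equation}
where primes and $\partial$ refer to $x$. By the second relation and row operations,
\begin{equation}
\cW:=\det[(-\partial)^{l-1}\psi_\nu(x,s_j)]_{j,l=1}^n=\Delta(s)\,e^{-x\sum s_j}\,\tau_\nu(x;s).
\end{equation}
Hence $\tau_{-\nu}=\tau_\nu$ and $\tau_{1/2}=1$. By Eq.~\eqref{HCIZ}, $\tau_\nu$ is a $\nu$-independent multiple of the integral of $(\det A/\sqrt{\det Y})^\nu$ against a positive measure. It is therefore positive and log-convex in $\nu$. The large-argument expansion of $K_\nu$ gives $\tau_\nu\to1$ and $x\tau_\nu'\to0$ as $x\to\infty$.

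Let $\cD\phi$ be the analogous $(n+1)\times(n+1)$ determinant with last function $\phi$, divided by $\cW$. Thus
$\cD=(-\partial)^n+(\cW'/\cW)(-\partial)^{n-1}+\cdots$. Crum's theorem~\cite{Crum} states that if $\phi$ solves the first equation in~\eqref{sch}, then
\begin{equation}
\label{crum}
(\cD\phi)''=(u_\nu+k^2)\,\cD\phi,\qquad u_\nu=\frac{2\alpha_\nu}{x^2}-2(\ln|\cW|)''=-2(\ln\theta_\nu)'' .
\end{equation}
We also need the ratio
\begin{equation}
\label{chi}
\chi(k)=\frac{\theta_\nu(x;s\cup\{k\})}{\theta_\nu(x;s)}=\frac{e^{kx}\,\cD\psi_\nu(x,k)}{\prod_j(k-s_j)} .
\end{equation}

\emph{The range $0\le\nu\le1$.} We claim that $\theta_\nu(z)$ has no zeros for $\re z>0$, and that
\begin{equation}
\label{base}
\left|\frac{\theta_\nu'(z)}{\theta_\nu(z)}\right|\le\frac{3}{8\re z}.
\end{equation}
Let $0<\nu\le1$ and $x>0$. The function $\chi$ is analytic for $|\arg k|<\pi$, since the singularities at the $s_j$ are removable. It is $O(|k|^{1/2-\nu})$ at the origin. The expansion $\kappa_\nu(z)=1+\alpha_\nu/z+\cdots$ and the two leading coefficients of $\cD$ give
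\begin{equation}
\label{chiinf}
\chi(k)=1+\frac1k\frac{\theta_\nu'(x)}{\theta_\nu(x)}+O(k^{-2}),\qquad |k|\to\infty,\ |\arg k|\le\pi .
\end{equation}
From $K_\nu(ze^{i\pi})+K_\nu(ze^{-i\pi})=2\cos(\pi\nu)K_\nu(z)$ we get, for $t>0$,
\[
\chi(te^{i\pi})-\chi(te^{-i\pi})=2i\cos(\pi\nu)\,e^{-2xt}B(t)\chi(t),\qquad B(t)=\prod_j\frac{s_j-t}{s_j+t}.
\]
Cauchy's formula on the slit plane now yields
\begin{equation}
\label{inteq}
\chi=1-\cos(\pi\nu)\,T_x(B\chi),\qquad (T_x\phi)(k)=\frac1\pi\int_0^\infty\frac{e^{-2xt}\phi(t)}{t+k}\,dt .
\end{equation}
The set $s$ enters this equation only through $B$, and $|B|\le1$. For empty $s$, Eq.~\eqref{inteq} is the known Stieltjes representation of $K_\nu$~\cite{Boyd}.

Take $\nu=1$ and $s$ empty. The positive function $\chi_1(k)=\kappa_1(kx)$ then satisfies $\chi_1=1+T_x\chi_1$. Consequently, using Eq.~\eqref{chiinf} for the last relation,
\begin{equation}
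\label{major}
T_x\chi_1\le\chi_1,\qquad \sum_{l\ge0}T_x^l1\le\chi_1,\qquad \frac1\pi\int_0^\infty e^{-2xt}\chi_1(t)\,dt=\frac{\alpha_1}{x}=\frac3{8x}.
\end{equation}
For $0<\nu<1$ and any $s$, the ratio $|\chi|/\chi_1$ is bounded on $k>0$. After $l$ iterations of Eq.~\eqref{inteq}, the remainder is thus at most a constant times $|\cos\pi\nu|^l\chi_1$, which tends to zero. Taking the coefficient of $1/k$ in Eq.~\eqref{inteq} and inserting the resulting series for $\chi$, we obtain
\[
\frac{\theta_\nu'(x)}{\theta_\nu(x)}=\sum_{l\ge1}\Big(-\frac{\cos\pi\nu}{\pi}\Big)^l\int_{(0,\infty)^l}\frac{\prod_{i=1}^le^{-2xt_i}B(t_i)\,dt_i}{(t_1+t_2)\cdots(t_{l-1}+t_l)} .
\]
Replace $x$ by a complex $z$ on the right. By Eq.~\eqref{major} at $x=\re z$, the series converges locally uniformly and its modulus is at most $3/(8\re z)$. By the identity theorem, $\theta_\nu'$ equals this series times $\theta_\nu$ throughout the half-plane. This proves the claim for $0<\nu<1$. Hurwitz's theorem extends it to $\nu=0$ and $\nu=1$.

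\emph{Proof of Eq.~\eqref{real}.} The first-order operator in Eq.~\eqref{sch} annihilates $x^{1/2+\nu}$. The same row operations as before therefore give
\[
\cD x^{1/2+\nu}=(-1)^n\Big(\prod_j s_j\Big)\frac{\theta_{\nu+1}}{\theta_\nu},
\]
where we used $\alpha_{\nu+1}-\alpha_\nu=\nu+1/2$. By evenness in $\nu$ and Eq.~\eqref{crum}, both $\theta_{\nu+1}/\theta_\nu$ and $\theta_{\nu-1}/\theta_\nu$ solve $\phi''=u_\nu\phi$. Their Wronskian is constant, and we evaluate it as $x\to\infty$. The result is a relation of Burchnall-Chaundy type~\cite{AM},
\begin{equation}
x(\ln\theta_{\nu+1})'-x(\ln\theta_{\nu-1})'=2\nu\,\frac{\tau_\nu^2}{\tau_{\nu+1}\tau_{\nu-1}} .
\end{equation}
For $\nu\ge0$ the right side lies in $[0,2\nu]$, by log-convexity. Summing in steps of two and starting from Eq.~\eqref{base}, we get $-3/8\le x(\ln\theta_\nu)'\le3/8+\nu^2/2$ for every integer $\nu\ge0$. Subtracting $\alpha_\nu$ gives Eq.~\eqref{real}.

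From now on, constants depend only on $\nu$ and on the order of differentiation. Put $w_j=(\ln\theta_{j+1}-\ln\theta_j)'$. Then $|w_j|\le C/x$, $w_j'=u_j-w_j^2$ and $u_{j+1}=u_j-2w_j'=2w_j^2-u_j$. Equation~\eqref{base} and Cauchy's estimates give $|u_0^{(l)}(z)|\le C(\re z)^{-2-l}$. By induction,
\begin{equation}
\label{uw}
|w_j^{(l)}(x)|\le Cx^{-1-l},\qquad |u_j^{(l)}(x)|\le Cx^{-2-l}\qquad(x>0,\ 0\le j\le\nu).
\end{equation}

\emph{Proof of Eq.~\eqref{cplx}.} By rescaling $s$ we may take $x=1$. Join $1$ to $\zeta$ by the polygon through $1+|\zeta|$ and $1+|\zeta|+i\operatorname{Im}\zeta$. Along it,
\begin{equation}
\label{path}
\int\frac{|dz|}{\re z}\le C+2\ln(1+|\zeta|).
\end{equation}
With Eq.~\eqref{base}, this settles the case $\nu=0$.

For $\nu\ge1$, let $L_j=-\partial^2+u_j$, $A_j=\partial-w_j$ and $A_j^\dagger=-\partial-w_j$. Then $A_j^\dagger A_j=L_j$ and $A_jA_j^\dagger=L_{j+1}$. Hence $A=A_{\nu-1}\cdots A_0$ satisfies $A^\dagger A=L_0^\nu$. Let $\phi_1,\dots,\phi_\nu$ solve $A\phi=0$ on $(0,\infty)$, with Wronskian matrix equal to the identity at $x=1$. By Abel's formula their Wronskian is
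\begin{equation}
\label{abel}
\exp\int_1^x\sum_{j<\nu}w_j=\frac{\theta_\nu(x)\,\theta_0(1)}{\theta_\nu(1)\,\theta_0(x)} .
\end{equation}
By Eq.~\eqref{uw}, their derivatives at $x=1$ up to order $2\nu-1$ are bounded by $C$.

Each $\phi_i$ also solves $L_0^\nu\phi=0$. In this equation the coefficient of $\partial^{2\nu-l}$ is analytic in the half-plane and bounded by $C(\re z)^{-l}$. So $\phi_i$ extends to the half-plane, and the vector $V=((\re z)^l\phi_i^{(l)})_{0\le l<2\nu}$ obeys $|dV|\le C|V|\,|dz|/\re z$. Gr\"onwall's inequality and Eq.~\eqref{path} then bound the continuation of~\eqref{abel} at $\zeta$ by $C(1+|\zeta|)^C$. Together with the case $\nu=0$, this is Eq.~\eqref{cplx}.

\emph{Proof of Eq.~\eqref{shift}.} Fix $k>0$ and regard $\chi$ in Eq.~\eqref{chi} as a function of $x$. By Eq.~\eqref{crum} it solves $\chi''-2k\chi'=u_\nu\chi$, and it tends to $1$ at infinity. Hence
\[
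\chi(x)=1+\int_x^\infty\frac{1-e^{-2k(y-x)}}{2k}\,u_\nu(y)\chi(y)\,dy .
\]
Since $|u_\nu(y)|\le C/y^2$, for large $kx$ we get $\chi=1+O((kx)^{-1})$. Substituting this back gives
\[
\ln\chi=\frac1{2k}\int_x^\infty u_\nu\,dy+O((kx)^{-2})=\frac{(\ln\theta_\nu)'(x)}{k}+O((kx)^{-2}).
\]
By Taylor's formula and the same bound on $u_\nu$, the difference $\ln\theta_\nu(x+1/k)-\ln\theta_\nu(x)$ has the same expansion. This proves Eq.~\eqref{shift}.

\section{Proof of Eqs.~\eqref{main1}--\eqref{var}}
\label{appB}

Throughout, $n$ is large and $C$ depends only on $\nu$.

\emph{Inversion.} Put $\mu=n\nu$. The PDF of $R$ is proportional to $R^{M-1}K_\mu(R)$. Comparing Eqs.~\eqref{ZfR} and~\eqref{pdfZ}, we get
\begin{equation}
\label{Ktr}
\mathcal G(z):=z^{-n^2/2}e^{-z}h(z)=\mathrm{const}\times\langle f^{-M}K_\mu(z/f)\rangle,\qquad z>0.
\end{equation}
This is a Meijer $K$-transform~\cite{Zem}. We verify its classical inversion formula directly. With $I_\mu$ the modified Bessel function, set
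\[
v(r)=\frac{r}{\pi i}\int_{\re z=c}I_\mu(zr)\,\mathcal G(z)\,z\,dz,\qquad c>0.
\]
By Eq.~\eqref{cplx}, $h$ is analytic for $\re z>0$ and is $O(|z|^C)$ for $\re z\ge c$. We take $n$ so large that $n^2/2>\mu+C+2$. We also have $|I_\mu(w)|\le\min(1,|w|^\mu)e^{\re w}$ for $\re w>0$. Thus $v$ does not depend on $c$. Letting $c\to\infty$ shows that $v(r)=0$ for $r<1$, and taking $c=1/r$ shows that $v$ grows at most polynomially.

For $x>c$ we have $\int_0^\infty rK_\mu(xr)I_\mu(zr)\,dr=(z/x)^\mu/(x^2-z^2)$. Applying Fubini's theorem and closing the contour to the right gives $\int K_\mu(xr)v(r)\,dr=\mathcal G(x)$. Multiply this identity and Eq.~\eqref{Ktr} by $x^{q-1}$ and integrate over $x>0$. It follows that $\int r^{-q}v(r)\,dr=\mathrm{const}\times\langle f^{q-M}\rangle$ for all large $q$, with the constant of Eq.~\eqref{Ktr}. Moments determine finite signed measures on $[0,1]$, so $f$ has a PDF $p(f)\propto f^{M-2}v(1/f)$.

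Now put $\iota(w)=\sqrt{2\pi w}\,e^{-w}I_\mu(w)$ and substitute $z=b\zeta f/(1-f)=ae^\ell\zeta$. We obtain $p(f)\propto\beta_{a,b}(f)H(\ell)$, where
\begin{equation}
\label{H}
H(\ell)=\frac{\Gamma(b)\,b^{1-b}}{2\pi i}\int_{\re\zeta=1}e^{b\zeta}\zeta^{-b}E(\ell,\zeta)\,d\zeta,\qquad E(\ell,\zeta)=\iota\Big(\frac{b\zeta}{1-f}\Big)\,h(ae^\ell\zeta).
\end{equation}

\emph{Uniform estimates.} We use $I_\mu(w)=\frac1{2\pi}\int_{-\pi}^\pi e^{w\cos\phi}\cos(\mu\phi)\,d\phi$. It gives $|I_\mu(w)|\le I_0(\re w)$, and hence $|\iota(w)|\le C\sqrt{|w|/\re w}$. For real $w\ge b$, the substitution $\phi=t/\sqrt w$ and dominated convergence give
\begin{equation}
\label{iota}
\iota(w)=e^{-\mu^2/(2w)}+o(1),
\end{equation}
uniformly in $w$. Since $\mu^2/(2b)\to\nu^2$, the function $\iota$ is bounded below on $[b,\infty)$. So $\iota$, like $h$, satisfies Eq.~\eqref{cplx}, now for $x\ge b$.

The derivative $\partial_\ell$ acts on the two factors of $E$ as $f\zeta\partial_\zeta$ and $\zeta\partial_\zeta$, respectively, and $df/d\ell=f(1-f)$. Cauchy's estimates on disks of radius $1/2$ therefore give, for $\zeta=1+iy$ and $0\le j\le3$,
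\[
|\partial_\ell^jE(\ell,\zeta)|+|\partial_\zeta E(\ell,\zeta)|\le C(1+|y|)^CE(\ell,1).
\]
The complex measure multiplying $E$ in Eq.~\eqref{H} has total mass $1$, and its modulus is at most $C\sqrt b\,(1+y^2)^{-b/2}dy$. Hence, uniformly in $\ell\in\mathbb R$,
\begin{equation}
\label{HE}
H(\ell)=E(\ell,1)[1+O(n^{-1})],\qquad |H^{(j)}(\ell)|\le CH(\ell).
\end{equation}
This proves the derivative bounds in Eq.~\eqref{main1}. Under $\beta_{a,b}$, since $a\ge b\sim n^2/2$,
\begin{equation}
\label{expmom}
\langle e^{\pm2n\ell}\rangle=\frac{\Gamma(a\pm2n)\,\Gamma(b\mp2n)}{\Gamma(a)\,\Gamma(b)}\Big(\frac ba\Big)^{\pm2n}=O(1).
\end{equation}
Normalization of $p$ now gives $\Psi(0)=O(n^{-1})$. It also follows that $\langle e^{n|\ell|}\rangle=O(1)$ under $p$.

\emph{The limit.} By Eqs.~\eqref{iota} and~\eqref{HE},
\[
\Psi(\ell)=\nu^2(f-f_0)+\ln\frac{h(ax)}{h(a)}+o(1),\qquad x=e^\ell .
\]
Using subsequences and the uniform Lipschitz bounds in $\ell$, we may fix $x$ and assume $n/m_1\to\gamma\in[0,1]$. Equation~\eqref{jpdf} shows that the conditional mean of $\tau_\nu(x;s)/\tau_\nu(1;s)$ given $Z$ is $h(Zx)/h(Z)$. Both ratios are bounded, by Eq.~\eqref{real}, and $Z/a\to1$ in probability, by Eq.~\eqref{sandwich}. Therefore
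\begin{equation}
\label{hratio}
\frac{h(ax)}{h(a)}=x^{-\alpha_\nu}\Big\langle\frac{\theta_\nu(x;s)}{\theta_\nu(1;s)}\Big\rangle+o(1),
\end{equation}
and it suffices to find the limit of the last ratio in probability.

Fix $\epsilon>0$. Let $s'$ consist of the $s_j<\epsilon n$, and let $P_\epsilon$ be the sum of $1/s_j$ over the remaining ones. Removing the latter one at a time with Eq.~\eqref{shift} gives
\begin{equation}
\label{removed}
\frac{\theta_\nu(x;s)}{\theta_\nu(1;s)}=\frac{\theta_\nu(x+P_\epsilon;s')}{\theta_\nu(1+P_\epsilon;s')}\Big[1+O\Big(\frac1{\epsilon^2n}\Big)\Big].
\end{equation}
The empirical distribution of $y_j/(m_1m_2)$ converges in probability to the free multiplicative square $\varpi_\gamma$ of the Marchenko-Pastur law~\cite{HPbook}. Its $S$-transform is $S(z)=(1+\gamma z)^{-2}$. The fractional moment formula of Ref.~\cite{HM} reads $\int y^{-1/2}d\varpi_\gamma=\frac2\pi\int_0^1[\frac{1-t}{t}S(t-1)]^{1/2}dt$. It gives
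\[
P:=\frac\gamma2\int y^{-1/2}d\varpi_\gamma=\frac\gamma\pi\int_0^1\sqrt{\frac{1-t}{t}}\,\frac{dt}{1-\gamma+\gamma t}=\frac1{\sqrt{1-\gamma}}-1 .
\]

If $\gamma<1$, the least eigenvalues of $W_i/m_i$ are bounded away from zero with probability tending to one. For small $\epsilon$, the set $s'$ is then empty and $P_\epsilon\to P$. So~\eqref{hratio} tends to $[(1+P/x)/(1+P)]^{\alpha_\nu}$. This is Eq.~\eqref{main2}, since $\eta\to1/(1+P)$.

If $\gamma=1$, then $P=\infty$. By choosing $\epsilon$ small, we can make $P_\epsilon$ exceed any given number with probability tending to one. By Eq.~\eqref{real}, the logarithm of the ratio on the right of~\eqref{removed} has modulus at most $C|x-1|/P_\epsilon$. So~\eqref{hratio} tends to $x^{-\alpha_\nu}$, which is Eq.~\eqref{main2} with $\eta\to0$.

\emph{Tails and moments.} Under $\beta_{a,b}$, the density of $\ell$ is proportional to $f^a(1-f)^b$ and is log-concave. The overshoot of $\ell$ beyond any $\ell_1\ge0$ is therefore stochastically smaller than its overshoot beyond $0$. The event $\ell\ge0$ has probability tending to $1/2$, by the central limit theorem for gamma variables. Equation~\eqref{expmom} then gives $\langle e^{C(\ell-\ell_1)}\mid\ell\ge\ell_1\rangle=1+O(n^{-1})$. Since $|\Psi'|\le C$, this proves Eq.~\eqref{tail}. The lower tail is treated in the same way.

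Under $p$, the logarithmic derivative of the density of $\ell$ is $a-(a+b)f+\Psi'$. Integration by parts against $1$ and against $f-\langle f\rangle$ gives
\[
(a+b)\langle f\rangle=a+\langle\Psi'\rangle,\qquad (a+b+1)\Var(f)=\langle f\rangle(1-\langle f\rangle)+\operatorname{Cov}(f,\Psi').
\]
Because $\Psi''$ is bounded, $\langle\Psi'\rangle=\Psi'(0)+O(n^{-1})$, and the logarithm of Eq.~\eqref{main2} may be differentiated once. This yields $\Psi'(0)=\nu^2f_0(1-f_0)-\alpha_\nu(1-\eta)+o(1)$, and hence Eq.~\eqref{mean}. Finally,
\begin{equation}
\label{ff0}
|f-f_0|\le(1-f_0)(e^{|\ell|}-1),
\end{equation}
so the covariance is $O((1-f_0)n^{-2})$. This gives Eq.~\eqref{var}.

\section{Proof of Eqs.~\eqref{TV1} and~\eqref{TV2}}
\label{appC}

For any $\tilde\beta=\beta_{\tilde a,\tilde b}$ we have $\ln(\tilde\beta/\beta_{a,b})=k_1\ln f-k_2\ell+\mathrm{const}$, where $k_1=\tilde a+\tilde b-a-b$ and $k_2=\tilde b-b$. We match its first two $\ell$-derivatives at $0$ to those of $\Psi$:
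\[
k_1(1-f_0)-k_2=\Psi'(0),\qquad -k_1f_0(1-f_0)=\Psi''(0).
\]
Then $k_1(1-f_0)$ and $k_2$ are bounded, so $\tilde a/a$ and $\tilde b/b$ are $1+O(n^{-2})$. The third derivative of $k_1\ln f$ is bounded for $|\ell|\le1$. On that interval, therefore, $p/\tilde\beta=\mathrm{const}\times[1+O(|\ell|^3)]$.

Both $p$ and $\tilde\beta$ satisfy $\langle e^{n|\ell|}\rangle=O(1)$. Hence the constant is $1+O(n^{-3})$, and Eq.~\eqref{ff0} gives
\begin{equation}
\label{weighted}
\int(1+X^2)\,|p-\tilde\beta|\,df=O(n^{-3}),\qquad X=\frac{n(f-f_0)}{1-f_0}.
\end{equation}

It remains to compare $\tilde\beta$ with $\beta^*$. The variance of $X$ under $\tilde\beta$ is of order one. By Eq.~\eqref{weighted}, the two beta laws have means $q=\langle1-f\rangle$ that agree to relative order $n^{-4}$, and variances that agree to relative order $n^{-3}$. For a beta law with parameters $(A,B)$ one has $A/B=(1-q)/q$ and $B+q=q^2(1-q)/\Var(f)$. So between $\tilde\beta$ and $\beta^*$, the quantity $\ln(A/B)$ changes by $O(n^{-4})$, while $\ln A$ and $\ln B$ change by $O(n^{-3})$.

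The trigamma function satisfies $1/x\le\psi^{(1)}(x)\le1/x+1/x^2$. The Fisher metric of the beta family therefore obeys
\[
\psi^{(1)}(A)\,dA^2+\psi^{(1)}(B)\,dB^2-\psi^{(1)}(A+B)\,(dA+dB)^2\le B\Big(d\ln\frac AB\Big)^2+(d\ln A)^2+(d\ln B)^2 .
\]
The segment joining the two laws in the coordinates $(\ln A,\ln B)$ thus has length $O(n^{-3})$. By the Cauchy-Schwarz inequality, this length bounds their $L^1$ distance. This proves Eq.~\eqref{TV1}.

Now let $m_1/n\le K$, and consider $L(f)=\ln(\beta^*/g)$ on $[f_0,f_0+4/n]$. The gamma fit has shape $b_\Gamma=(b^*+q)/(1-q)>b^*$. In the gamma and Gaussian cases, respectively,
\[
L'''=\frac{2(a^*-1)}{f^3}+\frac{2(b_\Gamma-b^*)}{(1-f)^3}\ge n^2,\qquad
L'''=\frac{2(a^*-1)}{f^3}-\frac{2(b^*-1)}{(1-f)^3}\le-n^2
\]
for large $n$, the second because $f_0\ge3/4$. Every third difference of $L$ with step $1/n$ therefore has modulus at least $1/n$. So among any four points with that spacing, one has $|L|\ge1/(8n)$. This inequality thus holds on a set of length at least $1/n$. Stirling's formula gives $\beta^*\ge cn$ on the whole interval, so $\int|\beta^*-g|\,df\ge c'/n$. Together with Eq.~\eqref{TV1}, this proves Eq.~\eqref{TV2}.

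\section{Proof of Eq.~\eqref{Lam}}
\label{appD}

For $\delta=0$ the result follows from Eq.~\eqref{sandwich}, so let $\delta>0$. Let $Q_{\nu'}(t)$ be the integral of $e^{t\sum s_j}$ times~\eqref{jpdf}, with $\tau_\nu$ replaced by $\tau_{\nu'}$ and nothing else changed. Since $\tau_\nu$ is even and log-convex in $\nu$,
\[
Q_{\nu-1/2}(t)\le Q_\nu(t)\le Q_{\nu+1/2}(t).
\]
Put $\bar v=(m_1+m_2)/2-n$. Andr\'eief's formula and the Mellin transform of $K_\nu$ show that $Q_{\nu'}(0)$ is a $\nu'$-independent multiple of $\prod_{j=1}^n\Gamma(\bar v+j-\nu'/2)\Gamma(\bar v+j+\nu'/2)$. Hence $Q_{\nu+1/2}(0)/Q_{\nu-1/2}(0)=e^{O(n\ln n)}$. It therefore suffices to prove Eq.~\eqref{Lam} for $Q_{\nu'}(t)/Q_{\nu'}(0)$, where $\nu'=k+1/2$ and $k\in\{\nu-1,\nu\}$.

By evenness, we may use the functions $s^{l-1}K_{\nu'-l+1}(s)$ in the determinant. Let $N=\min(n,k+1)$. For $l\le N$, these functions are constant multiples of
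\[
s^{\nu'}\int_1^\infty e^{-sx}(x^2-1)^{k+1-l}dx .
\]
For $l>N$, they equal $s^{\nu'}e^{-s}$ times a polynomial of degree $l-N-1$. The latter thus span the same space as $s^{\nu'}\partial_x^je^{-sx}|_{x=1}$, $0\le j<n-N$.

Apply Andr\'eief's formula with the powers $s^{2i-2}$ coming from $\Delta(s^2)$. The $s$-integrals produce multiples of $\varphi_i(x)=(x-t)^{2(n-i)-L}$, where $L=m_1+m_2+\nu'$. After antisymmetrizing in the $x$ variables we obtain, up to a factor independent of $t$,
\[
Q_{\nu'}(t)\propto\int_{(1,\infty)^N}\det\big[\varphi_i(x_1),\dots,\varphi_i(x_N),\varphi_i(1),\dots,\varphi_i^{(n-N-1)}(1)\big]\,\Delta(x^2)\prod_{j=1}^N(x_j^2-1)^{k+1-N}dx_j .
\]
The determinant is a confluent form of
\[
\det[\varphi_i(x_j)]_{i,j=1}^n=\pm\prod_j(x_j-t)^{-L}\prod_{i<j}(x_j-x_i)(x_i+x_j-2t).
\]
It is obtained, up to a constant, by omitting the factors $x_j-x_i$ with $i,j>N$ and setting those variables to $1$. With $w_j=1/x_j$, we arrive at
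\begin{equation}
\label{jac}
\frac{Q_{\nu'}(t)}{Q_{\nu'}(0)}=\Big\langle\prod_{1\le i<j\le n}\Big(1-\frac{2tw_iw_j}{w_i+w_j}\Big)\prod_{j=1}^n(1-tw_j)^{-L}\Big\rangle .
\end{equation}
Here $w_j=1$ for $j>N$, and the variables $u_j=w_j^2$, $j\le N$, follow the Jacobi ensemble with density proportional to $\Delta(u)^2\prod_ju_j^{\bar v-\nu'/2}(1-u_j)^{|k+1-n|}$.

By Proposition~2.1 of Ref.~\cite{HP}, the measure $n^{-1}\sum_{j\le N}\delta_{w_j}$ satisfies an LDP. Its rate function is a constant minus the expression on the first line of Eq.~\eqref{Et}. That proposition assumes nonnegative exponents, whereas for $m_1=n$ the exponent of $u_j$ can be $-1/4$. Its proof is unaffected. The upper bound uses a pointwise estimate of the remaining integrand, and $u^{-1/4}du$ is a finite measure. The lower bound needs only $u^{-1/4}\ge1$.

For $t<1$, the logarithms of $1-2tww'/(w+w')$ and of $1-tw$ extend continuously to $[0,1]^2$ and $[0,1]$. Since $L/n\to2c_2$, Varadhan's lemma applied to Eq.~\eqref{jac} gives Eq.~\eqref{Lam}.

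\section{Proof of Eqs.~\eqref{rate} and~\eqref{fc}}
\label{appE}

We write $\sigma$ for the second state, whether fixed or random. Then $f=\|\sqrt\sigma\,G\|_1/\|G\|_2$, where $W_1=GG^\dagger$ and $\|\cdot\|_1$, $\|\cdot\|_2$ are the trace and Hilbert-Schmidt norms. Since $[0,1]$ is compact, every subsequence has a further subsequence along which $f$ satisfies an LDP~\cite{DZ}. It is enough to show that the rate function $\cI$ of any such subsequence is given by Eq.~\eqref{rate}.

\emph{Elementary properties of $\cI$.} The variable $f$ is a $1$-Lipschitz function of each normalized Gaussian matrix. By concentration on spheres, $\cI$ has a unique zero $f_*$. It is positive, because the limiting spectral distribution of $n^2\rho_1\sigma$ is not concentrated at $0$. We next claim that
\begin{equation}
\label{spike}
\cI(tx)\le\cI(x)-2c_1\ln t,\qquad 0<t<1.
\end{equation}
Separating the last column of $G$ gives $\rho_1=(1-\varepsilon)\rho'+\varepsilon|\phi\rangle\langle\phi|$. Here $\varepsilon$, $\rho'$ and $\phi$ are independent, $\varepsilon$ is beta distributed with parameters $(n,nm_1-n)$, and $\phi$ is a uniform unit vector. If $f'$ is the root fidelity of $\rho'$ and $\sigma$, the triangle inequality gives
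\[
|f-\sqrt{1-\varepsilon}\,f'|\le\sqrt{\varepsilon\,\langle\phi|\sigma|\phi\rangle}.
\]
The columns of $G$ are exchangeable, so $\varepsilon\le1/m_1$ has conditional probability at least $1/m_1$ given $f$. For fixed small $\epsilon>0$ and large $n$, it follows that
\[
\Prob(|f'-x|<2\epsilon)\ge m_1^{-1}\Prob(|f-x|<\epsilon).
\]
Independently of $f'$, the event $t<\sqrt{1-\varepsilon}<t+\epsilon$ has probability at least $t^{2nm_1}e^{-o(n^2)}$. Also, given $\sigma$, Markov's inequality shows that $\langle\phi|\sigma|\phi\rangle\le2/n$ with probability at least $1/2$. On the intersection of these three events, $|f-tx|<4\epsilon$. This proves Eq.~\eqref{spike}.

The map $\rho\mapsto(1-\epsilon)\sigma+\epsilon\rho$ sends all states into $\{f\ge1-\epsilon\}$, by concavity of $f$. Its Jacobian is $\epsilon^{n^2-1}$, and it multiplies $\det\rho$ by at least $\epsilon^n$. So $\Prob(f\ge1-\epsilon)\ge\epsilon^{nm_1}$. With Eq.~\eqref{spike}, this shows that $\cI$ is finite on $(0,1)$.

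\emph{Convexity of the rate function of $Z$.} By contraction, $Z/n^2$ satisfies an LDP along the subsequence, with the good rate function
\begin{equation}
\label{infconv}
\tilde\cJ(z)=\inf\{\cI(f)+\cJ_R(r):fr=z\}.
\end{equation}
It is finite on $(0,\infty)$ and has a unique zero $z_*>0$. We use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{Pre}. The Wishart densities are log-concave, and $Z$ is jointly concave in the Wishart matrices~\cite{NC}. Hence $\Prob(Z\ge z)$ is log-concave in $z$.

For the lower tail we use the (B)-theorem~\cite{CFM}: if $K\subset\mathbb R^N$ is convex and symmetric, the standard Gaussian measure of $\mathrm{diag}(e^{t_1},\dots,e^{t_N})K$ is log-concave in $(t_1,\dots,t_N)$. Take $K$ to be the unit ball of the trace norm. It follows that $\Prob(\|\mathrm{diag}(e^{t_j/2})\,G\|_1\le e^y)$ is log-concave in $(y,t_1,\dots,t_n)$.

For a fixed $\sigma$, this shows that $\Prob(Z\le e^y)$ is log-concave in $y$. For two random states, we integrate against the density of the ordered logarithms $t_j$ of the eigenvalues of $W_2$. This density is proportional to
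\[
\prod_{i<j}(e^{t_j}-e^{t_i})^2\prod_j\exp[(m_2-n+1)t_j-e^{t_j}],
\]
and is log-concave on $t_1<\dots<t_n$. Pr\'ekopa's theorem gives the same conclusion.

Let $\cJ_+(z)=\inf_{z'\ge z}\tilde\cJ(z')$ and $\cJ_-(z)=\inf_{z'\le z}\tilde\cJ(z')$. At their continuity points, these monotone functions are the limits of $-n^{-2}$ times the logarithms of the two tail probabilities. So $\cJ_+$ is convex in $z$, and $\cJ_-$ is convex in $\ln z$. By monotonicity, each is then convex in both variables. Each is strictly monotone where it is positive, so $\tilde\cJ=\cJ_++\cJ_-$. Thus $\tilde\cJ$ is convex both in $z$ and in $\ln z$, and $\cI(0)=\tilde\cJ(0)=\infty$.

\emph{Identification of $\tilde\cJ$.} For a fixed state, $Z/n^2=\int\sqrt x\,d\xi_n$, where $\xi_n$ is the empirical distribution of Sec.~\ref{secA}. Truncating $\sqrt x$ at height $K$ changes this integral by at most $K^{-1}\int x\,d\xi_n$, and $\int x\,d\xi_n\le C\tr W_1/n^2$. The gamma tail of $\tr W_1$ makes the truncations exponentially good approximations. It also bounds the first moment on level sets of $\mathcal S$. The extended contraction principle (Theorem~4.2.23 of Ref.~\cite{DZ}) gives $\tilde\cJ=\cJ$, as defined in Eq.~\eqref{JA}.

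For two random states, Varadhan's lemma gives $\sup_z[tz-\tilde\cJ(z)]=\Lambda(t)$ for $t<1$. For $t>1$ the supremum is infinite, because $\cJ_R(r)\sim r$ as $r\to\infty$ and $\cI$ is finite on $(0,1)$. Convex duality gives $\tilde\cJ=\cJ$, as defined in Eq.~\eqref{JB}.

\emph{Removal of $R$.} Put $i(l)=\cI(e^l)$, with $i=\infty$ for $l>0$. Put also $j(y)=\cJ(e^y)$ and $j_R(u)=\cJ_R(e^u)$. Equation~\eqref{infconv} reads $j(y)=\inf_l[i(l)+j_R(y-l)]$, and the infimum is attained. This already gives ``$\ge$'' in Eq.~\eqref{rate}. In both settings, $j_R'$ increases strictly from $-2c_1$ to $\infty$, and $j_R(u)+2c_1u$ decreases to a finite limit $j_0$ as $u\to-\infty$.

Let $\hat\imath$ be the largest lower semicontinuous convex minorant of $i$. By Eq.~\eqref{spike}, its slopes are at least $-2c_1$. Replacing $i$ by $\hat\imath$ in the infimum does not change the Legendre transform of the result. Since $j$ is finite and convex, it does not change $j$ either.

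Suppose that $\hat\imath$ has a subgradient $q>-2c_1$ at $l_0$, and choose $u$ with $j_R'(u)=q$. Then $l_0$ is the unique minimizer of $\hat\imath(l)+j_R(l_0+u-l)$. A minimizer of the same expression with $i$ in place of $\hat\imath$ gives the same value, so it must also be $l_0$. Hence
\[
i(l_0)=\hat\imath(l_0)=j(l_0+u)-j_R(u),
\]
which is Eq.~\eqref{rate} at $f=e^{l_0}$.

Such points $l_0$ form an interval that contains $\ln f_*$ and $(\ln f_*,0)$. Let $l_c$ be its infimum, and suppose that $l_c>-\infty$. Then $\hat\imath$ is affine with slope $-2c_1$ to the left of $l_c$. Lower semicontinuity gives $i(l_c)=\hat\imath(l_c)$, and Eq.~\eqref{spike} extends this equality to all $l_0\le l_c$. For such $l_0$, the bound $i(l)\ge i(l_0)-2c_1(l-l_0)$ implies
\begin{equation}
\label{affine}
j(l_0+u)\ge i(l_0)-2c_1u+j_0 .
\end{equation}
Subtracting $j_R(u)$ and letting $u\to-\infty$ proves Eq.~\eqref{rate} at these points too. Lower semicontinuity also gives $i(0)=\hat\imath(0)$, which is the limit from the left. This completes the proof of Theorem~\ref{T3}.

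\emph{The threshold.} Consider a fixed state, or two random states with $\delta>1$. Define the tilted law $\widetilde{\mathbb P}=C_nf^{-2nm_1}\,\mathbb P$, where $\mathbb P$ is the original law and $C_n$ normalizes. Polar coordinates in $\mathbb R^{2nm_1}$ show that, given $\sigma$, the tilted direction of $G$ is that of $\sigma^{-1/2}X$, where $X$ has density proportional to $e^{-n\|X\|_1}$.

The Jacobian contributes the weight $(\det\sigma)^{-m_1}$. For two random states, $\sigma$ therefore becomes a Hilbert-Schmidt state with ancilla dimension $\nu>n$, independent of $X$. The spectrum of $n\sigma$ then converges to a Marchenko-Pastur law $\lambda$ with $\int x^{-1}d\lambda=\delta/(\delta-1)$. In both cases, under $\widetilde{\mathbb P}$,
\begin{equation}
\label{ftilt}
f^2=\frac{(n^{-1}\tr S)^2}{n^{-1}\tr[(n\sigma)^{-1}US^2U^\dagger]},
\end{equation}
where $S$ is the diagonal matrix of singular values of $X$ and $U$ is an independent Haar unitary.

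The entries of $S$ have density proportional to $\Delta(s^2)^2\prod_js_j^{2(m_1-n)+1}e^{-ns_j}$. By the standard LDP for such ensembles~\cite{HPbook}, their empirical distribution concentrates at speed $n^2$ at the unique, compactly supported maximizer $\varrho$ of~\eqref{varrho}. The spectrum of $n\sigma$ likewise concentrates at $\lambda$. The variable $n\tr S$ is gamma distributed with shape $2nm_1$. So $n^{-1}\tr S$ concentrates at speed $n^2$ at $2c_1$, and this equals $\int s\,d\varrho$ by stationarity of~\eqref{varrho} under dilations.

Truncating the eigenvalues of $(n\sigma)^{-1}$ and $S^2$ at a large constant can only decrease the denominator in Eq.~\eqref{ftilt}. The truncated denominator is an $O(n^{-1/2})$-Lipschitz function of $U$. It therefore concentrates at speed $n^2$ at the product of the two normalized traces~\cite{AGZ}. Hence, for every $\epsilon>0$, there is $c>0$ such that for large $n$
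\begin{equation}
\label{up}
\widetilde{\mathbb P}(f>f_c+\epsilon)\le e^{-cn^2}.
\end{equation}

Conversely, restrict all $s_j$ to a bounded interval containing the support of $\varrho$. This has probability $e^{-o(n^2)}$, since the restricted variational problem has the same maximum. Conditionally on this event, and because the least eigenvalue of $n\sigma$ is bounded below with probability tending to one, Eq.~\eqref{ftilt} converges in probability to $f_c^2$. Thus
\begin{equation}
\label{low}
\widetilde{\mathbb P}(|f-f_c|<\epsilon)\ge e^{-o(n^2)}.
\end{equation}

Since $\widetilde{\mathbb P}\le1$, we have $\limsup n^{-2}\ln C_n\le\cI(f)+2c_1\ln f$ for every $f\in(0,1)$. Equation~\eqref{low} gives $\liminf n^{-2}\ln C_n\ge\cI(f_c)+2c_1\ln f_c$. So $f_c$ minimizes $\cI(f)+2c_1\ln f$, and Eq.~\eqref{up} shows that no larger $f$ does. This function is nondecreasing and convex in $\ln f$, which proves the first part of Theorem~\ref{T4}.

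Finally, let $\delta<1$. In Eq.~\eqref{Et}, let $t\to-\infty$ and take $\xi$ uniform on $[1/|t|,2/|t|]$. This gives
\[
\Lambda(t)\ge-\Big[2\delta^2+2(c_1-1)\delta+2c_2(1-\delta)-\frac{(1-\delta)^2}{2}\Big]\ln|t|-O(1)=-\Big[2c_1-\frac{(1-\delta)^2}{2}\Big]\ln|t|-O(1).
\]
If $l_c$ were finite, Eq.~\eqref{affine} would give $\cJ(z)\ge-2c_1\ln z-O(1)$ for all $z$. Then $\Lambda(t)\le-2c_1\ln|t|+O(1)$, a contradiction. So $l_c=-\infty$, and $\cI(f)+2c_1\ln f$ is strictly increasing on $(0,1)$.

\end{document}
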